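# Universal approximations for all permutation groups by deep neural networks on oriented colorings

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a single permutation representation of $S_n$ that is a universal hidden layer for every subgroup $G$ of $S_n$. Its neurons are the colorings of $\{1,\dots,n\}$ with a constant number of colors, where each color class carries an orientation. Deep ReLU networks with this hidden layer approximate all continuous $G$-invariant/equivariant functions of vectors, graphs, hypergraphs and cochains. The layer has $2^{O(n)}$ neurons per channel, and the maps between layers have $n^{O(1)}$ free parameters per pair of channels. For tensor layers and regular layers, both numbers are $n^{\Omega(n)}$ in the worst case. For an arbitrary input representation, we determine the number of colors needed up to a constant factor. The proof rests on a structure theorem for permutation groups.

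## 1 Introduction

Symmetry is usually built into a deep neural network by letting a group act on each layer and requiring the affine maps to be equivariant. The actions then decide both what the model can approximate and how many free parameters it has. One would like actions that give up no approximation power and leave few parameters.

Sannai et al. (2019) studied this question for finite groups $G\le S_n$. For $S_n$ acting on $\mathbb R^n$, they showed that hidden layers $\mathbb R^{n^2}\otimes\mathbb R^a$ are universal and have only 15 free parameters per pair of channels. Tensors of bounded order do not suffice in general. The alternating group needs order at least $(n-2)/2$ (Maron et al., 2019), and $S_n$ itself needs order linear in $n$ when the input is a graph (Cai et al., 1992; Geerts & Reutter, 2022). A map between two such layers has $n^{\Omega(n)}$ free parameters. The regular representation is always universal (Ravanbakhsh, 2020), but a map between two regular layers has $|G|$ free parameters.

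We show that a polynomial number suffices for every permutation group. We replace the tensor space $(\mathbb R^n)^{\otimes k}$ by a signed version of $(\mathbb R^c)^{\otimes n}$, with $c$ constant. The hidden layers are the same for all $G$, and all trainable maps are $S_n$-equivariant. The group $G$ enters only through fixed maps at the input and the output.

The difficulty is that a neuron is specified by $O(n)$ bits, so it cannot name an ordering of the $n$ points. Our main tool is a theorem on permutation groups. Every such group has a coloring with boundedly many colors whose stabilizer is, up to signs, the automorphism group of a tree. The signs obey linear equations over $\mathbb F_2$, and each equation can be tested on one oriented set. The network uses this to assemble the input piece by piece, discarding the old coloring after each piece.

### 1.1 Contributions

- We prove a universal approximation theorem for every $G\le S_n$ and every representation of $G$. For vectors, graphs, hypergraphs of unbounded rank and cochains, the number of colors is an absolute constant (Theorem 2.2).
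- We show that these layers have polynomially many free parameters per pair of channels. The number of colors is optimal up to a constant factor, and the orientations cannot be omitted (Theorem 2.3).
- We prove that a bounded coloring reduces any permutation group to a group lying between the alternating and the full automorphism group of a tree (Theorem 3.1).

### 1.2 Related works

Universality for sets is due to Zaheer et al. (2017), Sannai et al. (2019) and Segol & Lipman (2020). Tensor layers were treated by Maron et al. (2019) and Keriven & Peyré (2019). Siegel et al. (2026) prove approximation rates for several equivariant models. Bhattacharyya (2026) bounds the parameter cost of symmetry for Boolean sets and for graph functions invariant under color refinement.

The architecture closest to ours is that of Cotta et al. (2021), whose neurons are vertex subsets. It is universal on simple graphs if the reconstruction conjecture holds, and that conjecture fails for hypergraphs. The exponential width of our layers should be compared with the exponential lower bounds for symmetric circuits of Dawar & Wilsenach (2020).

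Several ingredients come from earlier work. Passing from separation to approximation is standard (Chen et al., 2019; Pacini et al., 2025). Our recursion over partial colorings follows the hypergraph isomorphism algorithm of Luks (1999). That algorithm computes with explicit cosets of permutations, which our neurons cannot hold. Our hidden representation is related to the hook Schur–Weyl duality of Berele & Regev (1987).

Coloring a permutation group along a hierarchy of blocks is a known method (Dolfi, 2000; Duyan et al., 2018; Sabatini, 2024). Our triangular labeling of linked alternating groups appears in Duyan et al. (2018, Lemma 2.6). Babai (2021) asks how large alternating groups in such a hierarchy affect colorings. Theorem 3.1 describes what can be left of them. Sign conditions like those in Lemma 3.2 occur for infinite trees in Radu (2017).

## 2 Preliminaries and main results

Put $[c]=\{1,\dots,c\}$ and $V=[n]$. We write $K_x$ for the stabilizer of $x$ in a group $K$. Representations are real and finite-dimensional.

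A *network* is a composition of affine maps with a coordinatewise ReLU between consecutive ones. It is *$G$-equivariant* if every hidden layer is $\mathbb R^\Omega$ for a finite $G$-set $\Omega$ and every affine map is $G$-equivariant. The layer $\mathbb R^\Omega\otimes\mathbb R^a$ is a *multiple* of $\mathbb R^\Omega$ with $a$ *channels*. As in Sannai et al. (2019), the number of *free parameters* between two layers is the dimension of the space of all equivariant affine maps between them.

**Definition 2.1.** An *orientation* of a set $Z=\{z_1,\dots,z_k\}$ is one of the two vectors $\pm z_1\wedge\dots\wedge z_k\in\Lambda^k\mathbb R^Z$. For $Z=\emptyset$, these are $\pm1$. An *oriented set* is a subset of $V$ with an orientation. An *oriented $c$-coloring* is a map $V\to[c]$ together with an orientation of each color class. We denote the $S_n$-set of oriented $c$-colorings by $\Omega_c$.

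Thus $|\Omega_c|=2^cc^n$. The stabilizer of an oriented coloring is the product of the alternating groups on its classes.

We say that a finite $S_n$-set *has $c$ parts* if each of its points is fixed by the stabilizer of some point of $\Omega_c$. This property persists when $c$ increases and under disjoint unions. If two sets have $c$ and $c'$ parts, their product has $cc'$ parts. The set $V$ and the set of oriented sets have two parts.

**Lemma 2.1.** *If $\Omega$ has $c$ parts, there is an injective equivariant linear map from $\mathbb R^\Omega$ to a multiple of $\mathbb R^{\Omega_c}$ that commutes with ReLU.*

*Proof.* Each orbit of $\Omega$ is an equivariant image of an orbit of $\Omega_c$. Use one channel for each orbit of $\Omega$, pull functions back along this map, and extend them by zero. ∎

Such a map has an equivariant left inverse. Hence any hidden layer with $c$ parts can be replaced by a multiple of $\mathbb R^{\Omega_c}$.

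**Definition 2.2.** Let $G\le S_n$. The *color number* $h(U)$ of a representation $U$ of $G$ is the least $d$ such that $U$ embeds $G$-equivariantly in a multiple of $\mathbb R^{\Omega_d}$.

We always have $h(U)\le n$, since $\Omega_n$ contains a regular orbit.

**Example 2.1 (Sets, hypergraphs and cochains).** For every $G\le S_n$, the following spaces have color number at most 2:

- $\mathbb R^n\otimes\mathbb R^a$;
- the functions on all subsets of $V$, which encode weighted hypergraphs and simplicial complexes;
- the exterior algebra of $\mathbb R^n$, which contains the cochains of all degrees.

**Example 2.2 (Tensors).** Tensors of order $k$ have color number at most $k+1$. In particular, weighted directed graphs have color number at most 3.

**Example 2.3 (Irreducible representations).** For $G=S_n$, Pieri's rule shows that the color number of an irreducible representation is the least total number of rows and columns covering its Young diagram.

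The main theorem is the following. The invariant case is $U'=\mathbb R$.

**Theorem 2.2 (Universal approximation on oriented colorings).** *There is an absolute constant $c_*$ with the following property. Let $G\le S_n$, let $U,U'$ be representations of $G$ with color numbers at most $d$, and let $c\ge c_*d$. Then there are $G$-equivariant affine maps*
$$\iota\colon U\to\mathbb R^{\Omega_c}\otimes\mathbb R^{a},\qquad \pi\colon\mathbb R^{\Omega_c}\otimes\mathbb R^{a'}\to U'$$
*such that the following holds. For every $G$-stable compact set $\mathcal K\subset U$, every continuous $G$-equivariant $F\colon\mathcal K\to U'$ and every $\epsilon>0$, some $S_n$-equivariant network $N$, all of whose layers are multiples of $\mathbb R^{\Omega_c}$, satisfies*
$$\|F-\pi\circ N\circ\iota\|_\infty<\epsilon .$$

The next theorem counts the parameters and shows that both features of the layer are needed.

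**Theorem 2.3.**

1. *The $S_n$-equivariant affine maps $\mathbb R^{\Omega_c}\otimes\mathbb R^a\to\mathbb R^{\Omega_c}\otimes\mathbb R^{a'}$ have at most $4^c(n+1)^{c^2}(a+1)a'$ free parameters.*
2. *Suppose that $G$-equivariant networks whose first hidden layer is a multiple of $\mathbb R^{\Omega_c}$ approximate all continuous invariant functions on a ball of $U$ centered at $0$. Then $c\ge h(U)$.*
3. *If $2\le c<\sqrt n$, then $A_n$-equivariant networks on unoriented $c$-colorings do not approximate all continuous $A_n$-invariant functions on $[0,1]^n$.*

Consequently, for every $G$ and $U$, the least number of colors giving invariant universality lies between $h(U)$ and $c_*h(U)$.

## 3 Equivariant case

In this section we prove Theorem 2.2 in five steps.

1. We describe the stabilizers of suitable colorings by trees and signs.
2. We introduce the equivalence relation that networks cannot see through.
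3. We show that a network which recognizes the orbits of a group on colorings with a fixed number of colors also recognizes them for more colors.
4. We show that two recognized objects can be recognized jointly.
5. We assemble the input from its entries and pass to approximation.

### Step 1: Trees and signs

A *tree* $t$ on $V$ is a rooted tree with leaf set $V$ in which each inner node has at least two children and is of one of two kinds.

- At an *ordered* node, the children carry a linear order.
- At a *free* node, the subtrees of the children are mutually isomorphic.

Isomorphisms preserve the kinds and the orders. Let $S(t)\le S_n$ be the automorphism group of $t$. An *orientation* $o$ of $t$ assigns to each free node an orientation of its set of children. Let $A(t,o)$ be the stabilizer of $o$ in $S(t)$.

We call $K\le S_n$ *tree-like* if $A(t,o)\le K\le S(t)$ for some oriented tree whose free nodes all have at least five children. The key ingredient is the following theorem, proved in Appendix B.

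**Theorem 3.1.** *Put $c_1=5\cdot 83^2$. For every $H\le S_n$, there is a coloring $\alpha\colon V\to[c_1]$ such that $H_\alpha$ is tree-like.*

Fix an oriented tree whose free nodes have at least five children. Put $T=S(t)$, and let $\mathcal F$ be the set of free nodes. We identify subsets of $\mathcal F$ with vectors in $\mathbb F_2^{\mathcal F}$. This space has the standard pairing, and $T$ acts on it by permuting coordinates.

For $g\in T$, define $s(g)\in\mathbb F_2^{\mathcal F}$ by $s(g)(B)=0$ if $g$ carries $o(B)$ to $o(gB)$, and $s(g)(B)=1$ otherwise. Then
$$s(gh)=s(g)\circ h+s(h).\tag{1}$$
The following facts are proved in Appendix C.

**Lemma 3.2.**

(a) *If $A(t,o)\le K\le T$, then $s(K)$ is a $T$-invariant subspace, and $K=\{g\in T: s(g)\in s(K)\}$.*

(b) *For every oriented coloring $\gamma$, there is $\theta\colon V\to[5]$ such that $s(T_{(\gamma,\theta)})$ is a subspace.*

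(c) *For every $W\subseteq\mathcal F$, there is an oriented set $\zeta_W$ such that each $h\in T$ fixing $\zeta_W$ satisfies $hW=W$ and $\langle W,s(h)\rangle=0$.*

(d) *If $\mathcal W'\subsetneq\mathcal W$ are $T$-invariant subspaces, there are $W\in\mathcal W\setminus\mathcal W'$ and $e\in V^2$ such that $T_e$ fixes the coset $W+\mathcal W'$.*

### Step 2: Indistinguishable positions

Put $c_0=4c_1$. Regard $U$ as a subspace of $\mathbb R^{\Omega_d\times[a_0]}$ for some $a_0$. Choose $b\in\mathbb R^{\Omega_{c_0}}$ whose level sets are exactly the $G$-orbits on $\Omega_{c_0}$. Let
$$\mathcal X=\mathbb R^{\Omega_d\times[a_0]}\times S_n/G .$$
A network reads $X=(x,gG)\in\mathcal X$ as the vector $(x,gb)$, indexed by $\Omega_{\rm in}=(\Omega_d\times[a_0])\sqcup\Omega_{c_0}$.

Let $\Omega$ have $c$ parts. A *position* is a pair $p=(X,\omega)\in\mathcal P=\mathcal X\times\Omega$. We write $(X,\omega)\approx(\tilde X,\tilde\omega)$ if
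$$N(X)_\omega=N(\tilde X)_{\tilde\omega}$$
for every $S_n$-equivariant network $N\colon\mathbb R^{\Omega_{\rm in}}\to\mathbb R^\Omega$ whose layers have $c$ parts. Since $p\approx gp$ for $g\in S_n$, we may apply a permutation to one side of an equivalence. A function on positions is *visible* if it is constant on equivalence classes.

**Lemma 3.3.** *The following hold whenever the index sets involved have $c$ parts.*

**(O)** *The $S_n$-orbit of $\omega$ is visible. For $\Omega=\Omega_{\rm in}$, so is the input entry at $\omega$.*

**(F)** *If $(X,\omega)\approx(\tilde X,\tilde\omega)$ and $\varphi$ is an equivariant map defined on the orbit of $\omega$, then $(X,\varphi\omega)\approx(\tilde X,\varphi\tilde\omega)$.*

**(E)** *If $p\approx\tilde p$ and $\Gamma$ is a finite $S_n$-set, there is a bijection $\gamma\mapsto\tilde\gamma$ of $\Gamma$ with $(p,\gamma)\approx(\tilde p,\tilde\gamma)$ for all $\gamma$.*

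*Proof.* For (O), use a bias or the identity map. For (F), compose a network with the pullback along $\varphi$, extended by zero.

For (E), choose networks $N_1,\dots,N_k$ that separate all inequivalent pairs among the finitely many positions $(p,\gamma)$ and $(\tilde p,\gamma)$. Let $y_1,\dots,y_k$ be their values on one equivalence class. For small $\eta>0$, the network
$$\sum_{\gamma\in\Gamma}\mathrm{ReLU}\Big(1-\eta^{-1}\sum_i\big|N_i(X)_{(\omega,\gamma)}-y_i\big|\Big)$$
counts the extensions of $p$, respectively $\tilde p$, in this class. The two counts agree because $p\approx\tilde p$. ∎

In particular, (F) allows us to forget components of a position.

**Convention on the number of colors.** In Lemmas 3.4–3.8, let the set $\Omega$ in $\mathcal P$ have $r$ parts. We assume $c\ge Mr$, where $M$ depends only on the number $q$ in the statement, if there is one. This suffices because, at any one time, each proof adjoins boundedly many components with boundedly many parts. Every induction forgets its old components by (F). The lemmas will be used only with absolutely bounded $q$, and repeated use on the same $\mathcal P$ costs no further colors.

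### Step 3: From a fixed number of colors to more colors

Let $p\approx\tilde p$. We say that $K\le S_n$ *governs $(p,\tilde p)$ on $\Gamma$* if, for all $\gamma,\tilde\gamma\in\Gamma$,
$$(p,\gamma)\approx(\tilde p,\tilde\gamma)\quad\Longrightarrow\quad\tilde\gamma\in K\gamma .$$
This property is unchanged when an element of $K$ is applied to $\tilde p$.

If $K$ governs on $\Omega_q$, then it governs on every $\Gamma$ with $q$ parts. Indeed, choose $\omega\in\Omega_q$ whose stabilizer fixes $\gamma$, and extend the equivalence to $(p,\gamma,\omega)\approx(\tilde p,\tilde\gamma,\tilde\omega)$. Then $\tilde\omega=k\omega$ for some $k\in K$. By (O), the pairs $(\gamma,\omega)$ and $(\tilde\gamma,\tilde\omega)$ lie in one $S_n$-orbit, so $\tilde\gamma=k\gamma$.

**Lemma 3.4.** *If $T=S(t)$ governs $(p,\tilde p)$ on $V^2$, then it governs $(p,\tilde p)$ on every set with $q$ parts.*

*Proof.* We first treat unoriented colorings $\kappa,\tilde\kappa$. Suppose $(p,\kappa,u)\approx(\tilde p,\tilde\kappa,\tilde u)$. Then $\tilde u\in Tu$, so $u$ and $\tilde u$ have the same depth and their ancestors have the same kinds. We claim that the colored subtrees at their ancestors $B,\tilde B$ of depth $i$ are isomorphic.

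We argue by downward induction on $i$. For leaves, the claim is (O). Otherwise, (E) gives a bijection $v\mapsto\tilde v$ with $(p,\kappa,u,v)\approx(\tilde p,\tilde\kappa,\tilde u,\tilde v)$, and hence $(\tilde u,\tilde v)\in T(u,v)$. This bijection maps the leaves below $B$ onto the leaves below $\tilde B$. If $B$ is ordered, it preserves the place of the child containing $v$. By induction, it preserves the colored isomorphism type of that child. Counting leaves shows that each type occurs equally often among the children of $B$ and of $\tilde B$, which proves the claim. Taking $i=0$, we see that $T$ governs on unoriented colorings.

Now let $(p,\gamma)\approx(\tilde p,\tilde\gamma)$ with $\gamma,\tilde\gamma\in\Omega_q$. By the first part, we may assume that they have the same underlying coloring $\kappa$. List $V$ as $v_1,\dots,v_n$ so that the leaves below each node are consecutive.

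To *remove* a point $v$ from an oriented coloring of a subset of $V$, delete $v$ and replace the orientation $v\wedge o'$ of its class by $o'$. This operation is equivariant. Put $\gamma_0=\gamma$ and $\tilde\gamma_0=\tilde\gamma$, and obtain $\gamma_i$ from $\gamma_{i-1}$ by removing $v_i$. By (E) and (F), we successively find $\tilde v_i$ with
$$(p,\kappa,\gamma_{i-1},v_i)\approx(\tilde p,\kappa,\tilde\gamma_{i-1},\tilde v_i),$$
where $\tilde\gamma_i$ is obtained from $\tilde\gamma_{i-1}$ by removing $\tilde v_i$. At the end, $\gamma_n$ and $\tilde\gamma_n$ are vectors of signs, and they agree by (O). It therefore suffices to find $g\in T_\kappa$ with $gv_i=\tilde v_i$ for all $i$, for then $g\gamma=\tilde\gamma$.

Suppose $g\in T_\kappa$ does this on $I=\{v_1,\dots,v_{i-1}\}$. By the first part, some $h_i\in T_\kappa$ maps $(I,v_i)$ to $(gI,\tilde v_i)$. Then $h=g^{-1}h_i$ preserves $I$. The nodes having leaves both inside and outside $I$ form a path from the root, so $h$ fixes each of them. Hence the permutation $h'$ that is the identity on $I$ and equals $h$ outside $I$ belongs to $T_\kappa$. The element $gh'$ works on $I\cup\{v_i\}$. ∎

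**Lemma 3.5.** *If $H\le S_n$ governs $(p,\tilde p)$ on $\Omega_{c_0}$, then it governs $(p,\tilde p)$ on every set with $q$ parts.*

*Proof.* Let $(p,\gamma)\approx(\tilde p,\tilde\gamma)$ with $\gamma,\tilde\gamma\in\Omega_q$. By Theorem 3.1, choose $\alpha$ such that $K=H_\alpha$ satisfies $A(t,o)\le K\le T=S(t)$. Choose $\theta$ by Lemma 3.2(b), and put $\delta=(\gamma,\theta)$ and $Q=T_\delta$.

By (E), we have $(p,\alpha,\delta)\approx(\tilde p,\tilde\alpha,\tilde\delta)$ for some $\tilde\alpha$ and $\tilde\delta=(\tilde\gamma,\tilde\theta)$. After applying an element of $H$ on the right, we may assume $\tilde\alpha=\alpha$. Since $c_0=4c_1$, the group $K$ governs $((p,\alpha),(\tilde p,\alpha))$ on $V^2$ and on oriented sets. By Lemma 3.4, $T$ governs this pair on all the sets used below. In particular, $\tilde\delta=g\delta$ for some $g\in T$.

We claim that $s(g)\in s(K)+s(Q)$. The right side is a subspace by Lemma 3.2(a) and (b). If the claim fails, there is therefore a vector $W$ orthogonal to $s(K)$ and $s(Q)$ with $\langle W,s(g)\rangle=1$. By (E), some oriented set $\zeta$ satisfies
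$$(p,\alpha,\delta,\zeta)\approx(\tilde p,\alpha,g\delta,g\zeta_W).$$
Since $T$ governs, $\zeta=f\zeta_W$ for some $f\in Q$. Since $K$ governs on oriented sets, $g\zeta_W=k\zeta$ for some $k\in K$. Thus $g=kfh$, where $h\in T$ fixes $\zeta_W$. By (1) and Lemma 3.2(a) and (c),
$$\langle W,s(g)\rangle=\langle W,s(kf)\rangle=\langle W,s(k)\circ f\rangle+\langle W,s(f)\rangle=0,$$
a contradiction.

Hence $s(g)+s(f)\in s(K)$ for some $f\in Q$. By (1), this vector equals $s(gf^{-1})\circ f$. Lemma 3.2(a) gives $gf^{-1}\in K$, so $\tilde\delta\in K\delta$ and $\tilde\gamma\in H\gamma$. ∎

### Step 4: Joining two objects

An *object* on $\mathcal P$ is an equivariant map $\mathsf a$ from $\mathcal P$ to an arbitrary $S_n$-set. It is *known* if the $S_n$-orbit of $(\mathsf a(p),\beta)$ is a visible function of $(p,\beta)\in\mathcal P\times\Omega_{c_0}$.

By (F), known objects stay known when pulled back along equivariant maps of index sets. In particular, we regard objects on $\mathcal P$ as objects on $\mathcal P\times\Gamma$. An object defined only on a visible set of positions is given a fixed dummy value elsewhere.

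If $\mathsf a$ is known and $p\approx\tilde p$, we may move $\tilde p$ so that $\mathsf a(\tilde p)=\mathsf a(p)$. The stabilizer of $\mathsf a(p)$ then governs $(p,\tilde p)$ on $\Omega_{c_0}$. Lemma 3.5 shows that
$$\text{the orbit of }(\mathsf a(p),\gamma)\text{ is visible for }\gamma\text{ in any set with }q\text{ parts.}\tag{2}$$

We say that $\mathsf a$ is *determined by $\mathsf a'$ at $p$* if $\tilde p\approx p$ and $\mathsf a'(\tilde p)=\mathsf a'(p)$ together imply $\mathsf a(\tilde p)=\mathsf a(p)$.

**Lemma 3.6.** *Let $\Gamma$ have $q$ parts. Let $\mathsf a$ be an object on $\mathcal P$ and $\mathsf a'$ a known object on $\mathcal P\times\Gamma$. Suppose that for each $p$ there is $\gamma$ such that $\mathsf a$ is determined by $(\mathsf a',\gamma)$ at $(p,\gamma)$. Then $\mathsf a$ is known.*

*Proof.* Extend $(p,\beta)\approx(\tilde p,\tilde\beta)$ to $(p,\gamma,\beta)\approx(\tilde p,\tilde\gamma,\tilde\beta)$. By (2), after applying a permutation on the right we have
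$$(\mathsf a'(\tilde p,\tilde\gamma),\tilde\gamma,\tilde\beta)=(\mathsf a'(p,\gamma),\gamma,\beta).$$
Then $\mathsf a(\tilde p)=\mathsf a(p)$ as well. ∎

**Lemma 3.7.** *Let $\mathsf a$ be known on $\mathcal P$, and let $\mathsf f$ be an object on $\mathcal P\times V^2$. Suppose that for each $(p,e)$ there is an oriented set $\zeta$ such that $\mathsf f$ is determined by $(\mathsf a,e,\zeta)$ at $(p,e,\zeta)$. Then $p\mapsto(\mathsf a(p),\mathsf f(p,\cdot))$ is known.*

*Proof.* Let $\mathcal I$ consist of the sets $(S\times V)\cup(\{u\}\times S')$ with $S,S'\subseteq V$ and $u\in V$. It has eight parts and contains $\emptyset$ and $V^2$. Each nonempty $I\in\mathcal I$ has an element $e$ with $I\setminus\{e\}\in\mathcal I$.

For $|I|=k$, put $\mathsf a_k(p,I)=(\mathsf a(p),\mathsf f(p,\cdot)|_I)$. The object $\mathsf a_0$ is known. For $k>0$, choose $e$ as above and then $\zeta$ as in the hypothesis. At $(p,I,e,\zeta)$, the object $\mathsf a_k$ is determined by $\mathsf a_{k-1}(p,I\setminus\{e\})$, $e$ and $\zeta$. By Lemma 3.6 and induction, every $\mathsf a_k$ is known. Now take $I=V^2$. ∎

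**Lemma 3.8.** *If $\mathsf a$ and $\mathsf b$ are known on $\mathcal P$, then so is $(\mathsf a,\mathsf b)$.*

*Proof.* We work on $\mathcal P\times[c_1]^V$, at those positions $(p,\alpha)$ for which the stabilizer of $(\mathsf b(p),\alpha)$ is tree-like. This set of positions is visible.

In each orbit of such pairs $(\mathsf b(p),\alpha)$, fix a representative. Let $K$ be its stabilizer, and choose $(t,o)$ as in the definition of tree-like, with $T=S(t)$. Any $K$-invariant datum attached to the representative extends equivariantly to an object. The tree $t$ is one such datum, and we now construct others.

Put $\mathcal W=s(K)^\perp$. For $W\in\mathcal W$, let $O_W$ be the set of orientations of $t$ that differ from $o$ at an even number of nodes of $W$. The orientation $ko$ differs from $o$ exactly on $s(k^{-1})$. Hence Lemma 3.2(a) gives
$$kO_W=O_{kW}\quad(k\in K),\qquad\bigcap_{W\in\mathcal W}O_W=Ko .$$

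By Lemma 3.2(d), there is a chain $0=\mathcal W_0\subseteq\dots\subseteq\mathcal W_n=\mathcal W$ with the following property. Each $\mathcal W_i$ is spanned by $\mathcal W_{i-1}$ and the $T$-orbit of one vector $W_i$, and $W_i+\mathcal W_{i-1}$ is fixed by $T_{e_i}$ for some $e_i\in V^2$. Here we use $|\mathcal F|\le n$ and allow $W_i=0$. Put $O_i=\bigcap_{W\in\mathcal W_i}O_W$, and define
$$\mathsf f_i(ge_i)=O_{i-1}\cap O_{gW_i}\quad(g\in T),\qquad \mathsf f_i(e)=O_{i-1}\quad(e\notin Te_i).$$
The family $\mathsf f_i$ is well defined, it is $K$-invariant, and $\bigcap_e\mathsf f_i(e)=O_i$.

We show by induction that $(\mathsf a,t,O_i)$ is known. For $e\in V^2$, the orbit of $(t,e)$ is visible because $\mathsf b$ is known. These orbits tell which leaves share an ancestor of a given depth, the kind of that ancestor, and the order of its children. Together they determine $t$. By Lemmas 3.7 and 3.6, $(\mathsf a,t)$ is known. This is the case $i=0$, since $O_0$ consists of all orientations of $t$.

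For the induction step, it suffices to check the hypothesis of Lemma 3.7 for $\mathsf f_i$ and the known object $(\mathsf a,t,O_{i-1})$. By equivariance, we may check it at a representative. Write $\mathsf f_i(e)=O_{i-1}\cap O_W$, possibly with $W=0$, and take $\zeta=\zeta_W$. Suppose that
$$(\tilde p,\tilde\alpha,e,\zeta)\approx(p,\alpha,e,\zeta),$$
with the same $t$ and $O_{i-1}$ on both sides. By (2), some $g\in S_n$ maps $(\mathsf b(p),\alpha,e,\zeta)$ to $(\mathsf b(\tilde p),\tilde\alpha,e,\zeta)$. This $g$ fixes $t$, $O_{i-1}$ and $\zeta_W$. By Lemma 3.2(c), it also fixes $O_W$. The value of $\mathsf f_i(e)$ at $(\tilde p,\tilde\alpha)$ is therefore $g(O_{i-1}\cap O_W)=O_{i-1}\cap O_W$, as required.

Thus $(\mathsf a,t,Ko)$ is known. The stabilizer of $(t,Ko)$ is $K$, because $A(t,o)\le K$. Since the orbit of $(\mathsf b(p),\alpha)$ is visible, $\mathsf b$ is determined by $(t,Ko)$. By Theorem 3.1, every $p$ has a suitable $\alpha$, so Lemma 3.6 completes the proof. ∎

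### Step 5: Proof of Theorem 2.2

We first show that the input $x$ is known. We view $\mu\in\Omega_{d+1}$ as a partial coloring in which color $d+1$ means blank. If $\mu$ has $k$ blank points, let $\mathsf x_k(X,\mu)$ be the restriction of $x$, in all channels, to the oriented $d$-colorings whose underlying coloring extends $\mu$.

The object $\mu$ is known by (O). If $k=0$, the entries of $x$ at the $2^d$ orientations of this coloring are visible by (F) and (O). Hence $\mathsf x_0$ is determined by $\mu$, and it is known by Lemma 3.6.

Let $k>0$. For a blank point $v$ and $j\in[d]$, obtain $\mu^{v,j}$ by removing $v$ from the blank class and adding it to class $j$, whose orientation $o'$ becomes $v\wedge o'$. By induction, (F) and repeated use of Lemma 3.8, the object
$$\big(\mathsf x_{k-1}(X,\mu^{v,1}),\dots,\mathsf x_{k-1}(X,\mu^{v,d})\big)$$
is known on $\mathcal X\times\Omega_{d+1}\times V$. The union of these restrictions is $\mathsf x_k(X,\mu)$, so $\mathsf x_k$ is known by Lemma 3.6. Taking $k=n$ and using (E), we conclude that $x$ is known.

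The coset $gG$ is also known, since the input entry $(gb)_\beta=b_{g^{-1}\beta}$ specifies the orbit of $(gG,\beta)$. By Lemma 3.8, the object $(x,gG,\omega)$ is known on $\mathcal X\times\Omega_d$. Every index set to which we applied the lemmas has $O(d)$ parts. So all of this holds for $c\ge c_*d$ with an absolute constant $c_*$. In particular,
$$((x,G),\omega)\approx((\tilde x,G),\tilde\omega)\quad\Longrightarrow\quad(\tilde x,\tilde\omega)\in G\cdot(x,\omega).\tag{3}$$

Embed $U'$ in a multiple of $\mathbb R^{\Omega_d}$. Each channel of $F$ then gives a continuous $G$-invariant function $(x,\omega)\mapsto F(x)_\omega$ on $\mathcal K\times\Omega_d$. This is a form of the correspondence between equivariant and invariant maps used by Sannai et al. (2019).

By (3), the continuous invariant functions $(x,\omega)\mapsto N(x,b)_\omega$ separate the points of the compact space $(\mathcal K\times\Omega_d)/G$. By the Stone–Weierstrass theorem, each channel of $F$ is uniformly approximated by a polynomial in finitely many of them. Approximate these polynomials by ordinary ReLU networks, applied with the same weights at every $\omega$. The result is an $S_n$-equivariant network in $(x,b)$ whose layers have $c$ parts.

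Finally, apply Lemma 2.1 to all layers. The map $\iota$ is $x\mapsto(x,b)$ followed by the embedding of that lemma. The map $\pi$ is a left inverse of the output embedding followed by a $G$-equivariant projection onto $U'$. Neither depends on $F$ or $\epsilon$. ∎

The proof also bounds the depth. Restrict $\approx$ to networks of a given depth. Then each use of (E) costs a constant number of layers, and (F) costs none. Lemmas 3.4–3.6 add $O(n)$ layers, Lemma 3.7 adds $O(n^3)$, and Lemma 3.8 adds $O(n^4)$. Hence depth $O(dn^5)$ suffices, independently of $G$, $F$ and $\epsilon$.

## 4 Dimension reduction

*Proof of Theorem 2.3.* (1) An equivariant linear map $\mathbb R^{\Omega_c}\to\mathbb R^{\Omega_c}$ has one free parameter for each orbit on $\Omega_c\times\Omega_c$. The orbit of a pair of unoriented colorings is determined by the $c^2$ sizes of the intersections of their classes. Each such pair has $4^c$ choices of orientations. Hence there are at most $4^c(n+1)^{c^2}$ orbits. The same number bounds the number of orbits on $\Omega_c$, which counts the biases of one channel.

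(2) If $c<h(U)$, some irreducible subrepresentation $U_1\subseteq U$ does not occur in $\mathbb R^{\Omega_c}$. By Schur's lemma, the first affine map is constant on $U_1$. The network is then constant on $U_1$ and cannot approximate an invariant norm.

(3) We adapt the argument of Maron et al. (2019). Two colorings, or a coloring and a point, divide $V$ into at most $c^2<n$ cells. Hence every pair of neurons in adjacent layers is fixed by a transposition, and its $A_n$-orbit equals its $S_n$-orbit. Every such $A_n$-invariant network is therefore $S_n$-invariant. It cannot approximate $\prod_{i<j}(x_i-x_j)$. ∎

For comparison, take $G=A_n$ acting on $\mathbb R^n$.

| Universal hidden layer | Neurons per channel | Free parameters per pair of hidden channels |
|---|---|---|
| Tensors | at least $n^{(n-2)/2}$ | at least $n^{(1-o(1))n}$ |
| Regular representation | $n!/2$ | $n!/2$ |
| Oriented colorings | $2^{O(n)}$ | $n^{O(1)}$ |

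In the first row, the number of orbits on pairs of neurons is at least the Bell number of $n-2$. A network with a single regular hidden layer has no map between hidden layers, but it still has $n!/2$ neurons per channel. The last row holds for every $G\le S_n$ and every input of bounded color number.

## 5 Conclusion

Universality and a polynomial number of free parameters per pair of channels are compatible for every permutation group. A constant factor more colors than are needed to represent the input and the output suffices to approximate every equivariant function.

Our constant $c_*$ is large, and we do not bound the number of channels needed for a given accuracy. The proof uses the classification of finite simple groups through the one cited result in Appendix B. It would be interesting to find the least number of colors that suffices for hypergraphs.

## References

- L. Babai. Asymmetric coloring of locally finite graphs and profinite permutation groups: Tucker's Conjecture confirmed. arXiv:2110.08492, 2021.
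- A. Berele and A. Regev. Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras. *Adv. Math.* 64, 1987.
- D. Bhattacharyya. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- Z. Chen, S. Villar, L. Chen and J. Bruna. On the equivalence between graph isomorphism testing and function approximation with GNNs. *NeurIPS*, 2019.
- L. Cotta, C. Morris and B. Ribeiro. Reconstruction for powerful graph representations. *NeurIPS*, 2021.
- A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. *ICALP*, 2020.
- S. Dolfi. Orbits of permutation groups on the power set. *Arch. Math.* 75, 2000.
- H. Duyan, Z. Halasi and A. Maróti. A proof of Pyber's base size conjecture. *Adv. Math.* 331, 2018; arXiv:1611.09487.
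- F. Geerts and J. Reutter. Expressiveness and approximation properties of graph neural networks. *ICLR*, 2022.
- N. Keriven and G. Peyré. Universal invariant and equivariant graph neural networks. *NeurIPS*, 2019.
- E. Luks. Hypergraph isomorphism and structural equivalence of Boolean functions. *STOC*, 1999.
- H. Maron, E. Fetaya, N. Segol and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.
- M. Pacini, M. Petrache, B. Lepri, S. Trivedi and R. Walters. On universality of deep equivariant networks. arXiv:2510.15814, 2025.
- N. Radu. A classification theorem for boundary 2-transitive automorphism groups of trees. *Invent. Math.* 209, 2017.
- S. Ravanbakhsh. Universal equivariant multilayer perceptrons. *ICML*, 2020.
- L. Sabatini. On stabilizers in finite permutation groups. arXiv:2411.18534, 2024.
- A. Sannai, Y. Takai and M. Cordonnier. Universal approximations of permutation invariant/equivariant functions by deep neural networks. arXiv:1903.01939, 2019.
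- N. Segol and Y. Lipman. On universal equivariant set networks. *ICLR*, 2020.
- Á. Seress. Primitive groups with no regular orbits on the set of subsets. *Bull. London Math. Soc.* 29, 1997.
- J. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *NeurIPS*, 2017.

## Appendix A. Trees and their colorings

Let $(t,o)$ be an oriented tree. The group $S(t)$ is transitive on the orientations of $t$, since the free nodes can be corrected one at a time from the root down. Hence the children of a free node are isomorphic as oriented trees.

A *swap* at a free node $B$ exchanges two child subtrees by an orientation-preserving isomorphism and its inverse, and fixes all other leaves. A swap $\tau$ at $B$ has $s(\tau)=1_B$, the unit vector at $B$.

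Fix orientation-preserving identifications of the $m$ children of each free node with its first child. They give a copy of $S_m$ in $S(t)$ whose transpositions are swaps. These copies generate $S(t)$, and their subgroups $A_m$ generate $A(t,o)$.

We call a coloring of $V$ *clean* if the following hold at each free node.

1. Children that are isomorphic as colored trees are isomorphic as oriented colored trees.
2. Each isomorphism class of children has either one member or at least five.

**Lemma A.1.** *For every coloring $\kappa$, there is $\theta\colon V\to[5]$ such that $(\kappa,\theta)$ is clean.*

*Proof.* For each isomorphism class $x$ of oriented colored trees and each $j\in[5]$, we construct a clean refinement $R(x,j)$. We require that distinct pairs $(x,j)$ give trees that are non-isomorphic even after the orientations are forgotten. We use induction on the height.

At a leaf, put $\theta=j$. At an ordered root with children of classes $x_i$, use $R(x_i,j)$ on each child.

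At a free root with children of classes $x_1,\dots,x_m$, we use $R(x_i,j_i)$, where the indices $j_i$ obey the following rule. A class of multiplicity 2, 3 or 4 receives distinct indices. Any other class receives one common index. The result is clean, and by induction its unoriented type determines the multiset of pairs $(x_i,j_i)$.

If two of the $x_i$ coincide, a swap reverses the orientation at the root alone. The multiset of the $x_i$ then determines $x$, and the rule allows at least five multisets of pairs. If the $x_i$ are distinct, there are at most two possibilities for $x$, and the rule allows $5^m\ge10$ multisets. In both cases we can assign distinct multisets to the pairs $(x,j)$. ∎

**Lemma A.2.** *If $\kappa$ is clean, then $S(t)_\kappa$ is generated by the swaps it contains. Moreover, there is an oriented tree $(t',o')$, whose free nodes have at least five children, with $S(t')=S(t)_\kappa$ and $A(t',o')\le A(t,o)$.*

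*Proof.* We use induction on the height. At an ordered root, all groups are direct products over the children.

At a free root, $S(t)_\kappa$ is a direct product of wreath products, one for each class of isomorphic colored children. By the first condition of cleanness, the members of a class can be identified by isomorphisms preserving colors and orientations. Hence their symmetric group is generated by swaps.

Construct $(t',o')$ on one member of each class, and copy it to the others by these isomorphisms. Join the members of each class under a free node, and join the classes under an ordered node, omitting nodes with one child. Even permutations of a class preserve $o$, which gives the last inclusion. ∎

## Appendix B. Proof of Theorem 3.1

We use one published result, which depends on the classification of finite simple groups.

**Theorem (Seress, 1997, Theorem 2; Dolfi, 2000, Lemma 1).** *A primitive permutation group of degree $m$ that does not contain $A_m$ has a coloring with at most four colors whose stabilizer is trivial.*

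A family of sets is *laminar* if any two members are nested or disjoint. Let $K\le\mathrm{Sym}(V)$, and let $\mathcal L$ be a $K$-invariant laminar family of nonempty subsets of $V$ containing all singletons. The *children* of a non-singleton member $B$ are the maximal members properly contained in it. Let $K(B)$ be the group induced on them by $K_B$.

- $B$ is *rigid* if $K(B)=1$.
- $B$ is a *giant* if $K(B)$ contains the alternating group on its $m$ children and $m>9b$, where $b$ is the size of a child. In particular, $m\ge10$.
- A *grid* consists of a block $\mathcal B$ for the action of $K$ on an orbit of giants, and a $K_{\mathcal B}$-invariant partition of the children of its members into *columns*. Each column must contain exactly one child of each member of $\mathcal B$, and there must be at most $|\mathcal B|$ columns. The block may be the whole orbit.

We call $(K,\mathcal L)$ *terminal* if every maximal member is $K$-invariant, every non-singleton member is rigid or a giant, and there is no grid.

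**Lemma B.1.** *For every $H\le\mathrm{Sym}(V)$, there are a terminal pair $(K,\mathcal L)$ and a coloring $\alpha$ with at most $83^2$ colors such that $H_\alpha\le K\le H$.*

*Proof.* Start with $K=H$ and with $\mathcal L$ consisting of $V$ and the singletons. Apply the following operations as long as possible.

(i) Suppose $B$ is not rigid and $K(B)$ is not primitive. Then the children of $B$ have a nontrivial $K_B$-invariant partition, given by orbits or by blocks. Add the unions of its parts and their $K$-translates to $\mathcal L$.

(ii) Suppose $K(B)$ is primitive and $B$ is not a giant. For each member $B'$ of the orbit of $B$, label its children by integers in $\{0,\dots,9b-1\}$, with least label $0$, so that only the identity of $K(B')$ preserves the labels. If $K(B')$ contains the alternating group, then $m\le9b$ and we use distinct labels. Otherwise we use the cited theorem. Replace $K$ by the subgroup preserving all these labels.

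(iii) Suppose there is a grid with $l$ columns. In each of its translates, label the children by $0$ and $1$ so that the columns contain $0,1,\dots,l-1$ ones. Replace $K$ by the subgroup preserving these labels.

After (ii) or (iii), each set whose children were labeled is rigid. For (iii), an element fixing one member of a grid preserves that grid, and it fixes every column because their counts differ. A rigid set stays rigid and keeps its children. Thus each set is labeled at most once. Labeled siblings have equal size, and their least label is $0$. The process stops because (i) enlarges $\mathcal L$ and the other operations reduce $K$. The final pair is terminal.

It remains to encode the labels by one coloring. Write the label of $C$ as two digits $\ell_1(C),\ell_2(C)$ in base $\lceil3\sqrt{|C|}\rceil$. Each digit is less than $3\sqrt{|C|}$. Let $\bar\ell_i(C)$ be the mean of $\ell_i$ over $C$ and its siblings, and put
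$$y_i(v)=4\sum_{C\ni v,\ C\text{ labeled}}\frac{\ell_i(C)-\bar\ell_i(C)}{|C|}.$$
Along a chain of labeled sets, the sizes at least double. Hence
$$|y_i(v)|\le12\sum_{j\ge0}2^{-j/2}<41 .$$
For labeled siblings $C,C'$, we have
$$\sum_{v\in C}y_i(v)-\sum_{v\in C'}y_i(v)=4\big(\ell_i(C)-\ell_i(C')\big).\tag{4}$$
Indeed, larger labeled sets contribute equally to both sums, and each family of smaller siblings contributes zero.

Order $V$ as $v_1,\dots,v_n$ so that all members of $\mathcal L$ are intervals. Define
$$\alpha_i(v_j)=\Big\lfloor\sum_{k\le j}y_i(v_k)\Big\rfloor-\Big\lfloor\sum_{k<j}y_i(v_k)\Big\rfloor .$$
These are integers in $[-41,41]$. On each interval, the sums of $\alpha_i$ and $y_i$ differ by less than 1. By (4), the difference $\ell_i(C)-\ell_i(C')$ is the integer nearest to $\frac14(\sum_C\alpha_i-\sum_{C'}\alpha_i)$. Since the least label among siblings is $0$, these sums determine their labels.

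Put $\alpha=(\alpha_1,\alpha_2)$. Suppose an element of $H_\alpha$ belongs to $K$ just before a labeling operation. It permutes the families of siblings being labeled and preserves the sums of the $\alpha_i$. It therefore preserves the new labels. By induction, $H_\alpha$ lies in the final $K$. ∎

Let $(K,\mathcal L)$ be terminal. A *top giant* is a giant contained in no other giant. Top giants are $K$-invariant, and $K$ fixes every point outside them.

Call a normal subgroup of $K$ *full* if it acts nontrivially on the children of each top giant. It then induces at least the alternating group on them. The commutator of two full subgroups is full and lies in their intersection. Hence there is a least full subgroup $D(K)$, and it is perfect.

We also need the following observation.

(†) *Suppose a group maps onto $A_j$ or $S_j$, with $j\ge5$, and acts on a set with all orbits of size less than $j$. Then the image of the kernel of this action contains $A_j$.*

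Otherwise that image is trivial. Then $A_j$ is a composition factor of a subgroup of a direct power of $S_{j-1}$, which is impossible since $j!/2>(j-1)!$.

**Lemma B.2.** *If $(K,\mathcal L)$ is terminal, there is an oriented tree with $A(t,o)\le D(K)$ and $K\le S(t)$.*

*Proof.* We use induction on $|V|$. If there is no giant, then $K=1$, and any tree without free nodes works.

Otherwise, choose a top giant with the largest number $m$ of children. Let $\varphi\colon K\to S_m$ be the action on them. Collect all top giants for which the action on the children has kernel $\ker\varphi$. These actions are equivalent, since all automorphisms of $A_m$ and $S_m$ come from $S_m$ when $m\ge10$. Number their children compatibly, let $V_i$ be the union of their $i$-th children, and let $V_0$ be the rest of $V$.

Let $K_0$ be the group induced by $K$ on $V_0$, and let $L$ be the group induced on $V_1$ by its stabilizer. Together with the members of $\mathcal L$ inside $V_0$ and $V_1$ respectively, both groups form terminal pairs. Indeed, the maximal members are invariant, the groups $K(B)$ are unchanged, and a grid for either group is a grid for $K$. Induction gives oriented trees $(t_0,o_0)$ and $(t_1,o_1)$. If $V_0$ is empty, we omit it.

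Put $D=D(K)$, and let $R$ be the pointwise stabilizer of $V_0$ in $D$. It is normal in $K$.

*The image $\varphi(R)$ contains $A_m$.* Let $K'$ be the kernel of the action on the children of a top giant in $V_0$. Then $K'\not\le\ker\varphi$, because the two kernels differ and every proper quotient of $K/K'$ has order at most two. Hence $\varphi(K')\ge A_m$. By taking commutators, the intersection of $D$ with all these kernels also has image containing $A_m$. Its orbits on $V_0$ have size less than $m$, so (†) applies.

*The group $R$ contains a copy of $A_m$ permuting the $V_i$.* Split $\{2,\dots,m\}$ into sets $I,I'$ whose sizes differ by at most one. Put $J=I\cup\{1\}$, so that $|J|\ge m/2\ge5$. Outside $\bigcup_{i\in J}V_i$, the group $R\cap\varphi^{-1}(\mathrm{Alt}(J))$ has orbits of size less than $m/9$. By (†), for each $j\in I$ there is $g_j\in R$ supported in $\bigcup_{i\in J}V_i$ with $g_jV_1=V_j$. Choose $g_k$ for $k\in I'$ in the same way.

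Identify each $V_j$ with $V_1$ by $g_j$. Then $S_m$ acts on $V\setminus V_0=V_1\times[m]$ through the second coordinate, and
$$K\le K_0\times(L\wr S_m).$$
For $j\in I$ and $k\in I'$, the element $g_j$ agrees with $(1\,j)$ on the support of $g_k$. Hence
$$g_jg_kg_j^{-1}g_k^{-1}=(1\,j)\,g_k\,(1\,j)\,g_k^{-1}=(1\,j)(j\,k).$$
These 3-cycles generate $A_m$, so this copy of $A_m$ lies in $R$.

*The group $R$ contains $A(t_1,o_1)\wr A_m$.* Write the action of $g\in K$ as $g(v,i)=(l_iv,\varphi(g)i)$ with $l_i\in L$. Multiplying $g$ on the left by an element of $A_m$, we can make $\varphi(g)$ fix $1,2,3$ without changing the $l_i$. Let
$$E=\{x_1\in L:\ (x_1,x_2,x_3,1,\dots,1)\in R\text{ for some }x_2,x_3\in L\}.$$
Conjugation by such elements $g$ shows that $E$ is normal in $L$.

We claim that $E$ is full in $L$. Let $B$ be a top giant for $L$, and let $\psi$ be the action of $L$ on its children. The $m$ copies of $B$ form a $K$-orbit. Put the $m$ copies of each child of $B$ into one column. There are fewer than $m$ columns, and there is no grid, so $K$ does not preserve this partition. Thus some $g\in K$ has the $\psi(l_i)$ not all equal.

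Multiplying $g$ on both sides by elements of $A_m$, we may assume that $\psi(l_1)\ne\psi(l_2)$ and that $\varphi(g)$ fixes $1,2,3$. With $\sigma=(1\,2\,3)\in R$, we get
$$g^{-1}\sigma^{-1}g\sigma=(l_1^{-1}l_2,\ l_2^{-1}l_3,\ l_3^{-1}l_1,\ 1,\dots,1)\in R .$$
Hence $\psi(E)\ne1$, which proves the claim.

For $x_1,y_1\in E$, the group $R$ contains elements $(x_1,x_2,x_3,1,1,1,\dots)$ and $(y_1,1,1,y_2,y_3,1,\dots)$. Their commutator is $([x_1,y_1],1,\dots,1)$. Since $[E,E]$ is full, it contains $A(t_1,o_1)$. Therefore
$$R\ge A(t_1,o_1)\wr A_m=A(t_*,o_*),$$
where $t_*$ consists of $m$ copies of $t_1$ under a free root.

*The group $D$ contains $A(t_0,o_0)$.* Let $K_*$ be the group induced by $K$ on $V\setminus V_0$. Then $A(t_*,o_*)\le R\trianglelefteq K_*\le S(t_*)$. Filter $K_*$ by the subgroups fixing all nodes of depth at most $j$. Each successive quotient embeds in a product of symmetric groups, and $R$ covers the corresponding product of alternating groups. Hence $K_*/R$ is solvable.

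Since $D$ is perfect, its restriction to $V\setminus V_0$ lies in $R$. So $D=R_0\times R$, where $R_0$ is the restriction of $D$ to $V_0$. The group $R_0$ is full in $K_0$, and hence contains $A(t_0,o_0)$. Joining $t_0$ and $t_*$ under an ordered root gives the required tree. ∎

*Proof of Theorem 3.1.* Take $K$ and $\alpha$ from Lemma B.1, and $(t,o)$ from Lemma B.2. By Lemma A.1, choose $\theta$ such that $\kappa=(\alpha,\theta)$ is clean. Since $H_\alpha\le K\le H$, we have $H_\kappa=K_\kappa$. Lemma A.2 now gives
$$A(t',o')\le A(t,o)_\kappa\le H_\kappa\le S(t)_\kappa=S(t').$$
The coloring $\kappa$ has at most $5\cdot83^2$ colors. ∎

## Appendix C. Proof of Lemma 3.2

Put $A=A(t,o)$.

**(a)** Consider the copy of $S_m$ at a free node, where $m\ge5$. Its orbits on $\mathcal F$ are fixed points and copies of $[m]$. Hence, as operators on $\mathbb F_2^{\mathcal F}$,
$$(1\,2)+(1\,3)+(2\,3)=1+(1\,2\,3)+(1\,3\,2),\qquad \tau+(4\,5)=1+\tau\,(4\,5)$$
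for each transposition $\tau$ of $\{1,2,3\}$. Adding these four identities expresses $(4\,5)$ as a sum of nine even permutations. Thus every $A_m$-invariant subspace is $S_m$-invariant. Likewise, in a quotient module, every vector fixed by $A_m$ is fixed by $S_m$.

Let $T^j\trianglelefteq T$ be the subgroup fixing all nodes of depth at most $j$. Put $K^j=K\cap T^j$, $A^j=A\cap T^j$ and $E_j=s(K^j)$. We prove by downward induction that $E_j$ is a $T$-invariant subspace. For large $j$, it is zero. Assume the assertion for $j+1$. By (1),
$$s(K^{j+1}h)=s(h)+E_{j+1}\qquad(h\in K).\tag{5}$$

Let $h\in K^j$ and $f\in A^j$. The element $hfh^{-1}$ permutes the children of each node of depth $j$ evenly. Hence $hfh^{-1}=f'k$ with $f'\in A^j$ and $k\in K^{j+1}$. Then
$$s(h)\circ f=s(hf)=s(f'kh)=s(kh)\in s(h)+E_{j+1}.$$
So the class of $s(h)$ modulo $E_{j+1}$ is fixed by $A^j$. By the first paragraph, it is fixed by $T^j$.

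For $g,h\in K^j$, equation (1) now gives $s(hg)\in s(h)+s(g)+E_{j+1}$. Together with (5), this shows that $E_j$ is closed under addition. It is $A$-invariant because $s(f^{-1}hf)=s(h)\circ f$ for $f\in A$. By the first paragraph, it is $T$-invariant. The case $j=0$ is the first assertion.

For the second assertion, suppose $s(g)=s(k)$ with $k\in K$. Then $s(gk^{-1})=0$ by (1), so $g\in Ak\subseteq K$.

**(b)** Let $\kappa$ be the underlying coloring of $\gamma\in\Omega_q$. By Lemma A.1, choose $\theta$ such that $(\kappa,\theta)$ is clean. Put $P=T_{(\kappa,\theta)}$. Let $\chi\colon P\to\mathbb F_2^q$ record the parities of an element on the classes of $\kappa$. Its kernel is $T_{(\gamma,\theta)}$. Define
$$\Sigma=\{(1_B,\chi(\tau)):\ \tau\in P\text{ is a swap at }B\}.$$

The set $\Sigma$ is invariant under the action of $P$ on the first coordinate. By Lemma A.2, it suffices to check this for a swap $\tau'\in P$. Either $\tau'B=B$, or $B$ lies in one of the subtrees exchanged by $\tau'$. In the second case, $\tau'\tau\tau'$ is a swap at $\tau'B$ with the same value of $\chi$ as $\tau$.

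Put $\Phi=(s,\chi)$. For $g\in P$ and a swap $\tau\in P$ at $B$, equation (1) gives
$$\Phi(\tau g)=\Phi(g)+(1_{g^{-1}B},\chi(\tau)).$$
As $\tau$ varies, the added vector ranges exactly over $\Sigma$. Since swaps generate $P$, the set $\Phi(P)$ is the span of $\Sigma$. Hence $s(\ker\chi)=\{x:(x,0)\in\Phi(P)\}$ is a subspace.

**(c)** Assign parities to the nodes from the root down, so that the parity of each inner node is the sum of the parities of its children. At a node in $W$, make all children odd, or all but one. At any other inner node, make at most one child odd. In each case, one of the two options gives the required sum.

Let $Z$ be the set of odd leaves, and let $\zeta_W$ be $Z$ with either orientation. A node is odd exactly when it has an odd number of leaves in $Z$. The set $W$ consists of the nodes with at least two odd children. Thus every $h\in T$ preserving $Z$ preserves $W$.

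At each free node, choose a linear order of the children representing $o$. At nodes of $W$, choose it so that the even child, if there is one, comes last. Together with the orders at the ordered nodes, these induce a lexicographic order on $Z$.

Modulo 2, the number of inversions of $h$ on $Z$ is the number of pairs of odd siblings whose order $h$ reverses. Nodes outside $W$ contribute nothing. At $B\in W$, an even child takes part in no inversion, so $B$ contributes $s(h)(B)$. Hence the parity of $h$ on $Z$ is $\langle W,s(h)\rangle$. It is zero when $h$ fixes $\zeta_W$.

**(d)** If $T$ acts trivially on $\mathcal W/\mathcal W'$, any choice works. Otherwise, choose a swap $\tau$ acting nontrivially on this quotient, at a node of greatest possible depth. Take $x\in\mathcal W$ such that $W=x+\tau x\notin\mathcal W'$. The vector $W$ is supported in the two subtrees exchanged by $\tau$.

Let $e$ consist of one leaf from each of these subtrees. An element of $T_e$ preserves both subtrees, so it acts on $W$ as its restriction to them does. That restriction is a product of swaps at deeper nodes. By the choice of $\tau$, it fixes $W+\mathcal W'$. ∎
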